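# Coalitions and Hidden Actions in Concurrent Multi-Agent Systems: EXPSPACE-Hardness with Logarithmically Many Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

When the transition table of a concurrent multi-agent system is written out in full, the number of agents is at most logarithmic in the size of the input. Rajasekaran and Vardi identified this as the main obstacle to lower bounds in equilibrium analysis. This paper shows that logarithmically many agents, each with two actions and a reachability goal, can simulate exponential space. We consider pure strategies, Nash and strong equilibria, visible and hidden actions, and the problems of realizability and non-cooperative rational synthesis. We determine the complexity of all eight combinations, both for explicit tables and for circuits. Synthesis for strong equilibria with hidden actions is EXPSPACE-complete for explicit tables and 2EXPSPACE-complete for circuits. Its space complexity is unconditionally doubly exponential in the number of agents. Three further combinations are PSPACE-complete for explicit tables. With a fixed number of two-action agents, all eight explicit problems are in PTIME.

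## 1. Introduction

Software is increasingly assembled from components that pursue goals of their own. Equilibrium analysis models such software as a game on a graph and uses complexity theory to find out what makes it hard to reason about. The number of agents is of particular interest, since it separates multi-agent systems from the classical two-player setting.

Rajasekaran and Vardi [RV26] observed that the standard model makes this parameter hard to study. If every agent has at least two actions, a transition table of size $N$ has room for only $\log_2 N$ agents. Published reductions use many more, and keep the table small by restricting concurrency. Rajasekaran and Vardi call the resulting mismatch between upper and lower bounds the *model gap*. They describe the lack of reductions with so few agents as a major open issue, and propose replacing tables by circuits. Their lower bounds for circuits need at most two agents, however, and so measure the cost of succinctness. The underlying question remains open in both models: when goals are simple, how much can the interaction between agents cost?

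One might expect it to cost little. Nash equilibria are analyzed by tracking sets of agents, and an explicit system has at most $N$ such sets. But it can have exponentially many *families* of sets. We show that three standard features force an algorithm to track such families:

- *Coalitions*: several agents may deviate together, as in strong equilibria [Aum59, GKK+23].
- *Hidden actions*: strategies read only the states visited, as in [BBMU15].
- *Synthesis*: one agent seeks a strategy that meets its goal in every equilibrium of the others [KPV16].

**Main Theorem.** *For pure strategies and reachability goals, each problem below is complete for the class shown.*

| Problem | Equilibria | Actions | Explicit | Circuit-based |
|---|---|---|---|---|
| Realizability | Nash | visible | PTIME [RV26] | EXPTIME [RV26] |
| Realizability | Nash | hidden | PTIME | EXPTIME |
| Realizability | strong | visible | PTIME | EXPTIME |
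| Realizability | strong | hidden | **PSPACE** | EXPSPACE |
| Synthesis | Nash | visible | NP | NEXPTIME |
| Synthesis | Nash | hidden | **PSPACE** | EXPSPACE |
| Synthesis | strong | visible | **PSPACE** | EXPSPACE |
| Synthesis | strong | hidden | **EXPSPACE** | 2EXPSPACE |

*The bold lower bounds hold with two actions per agent. For every fixed number of two-action agents, all eight explicit problems are in PTIME.*

In the explicit model, then, any two of the features give PSPACE-completeness and all three give EXPSPACE-completeness. Our reductions write out every row of the table, so these results have no model gap.

The lower bounds rest on two constructions. The first makes the coalitions of $O(\log n)$ agents behave like $n$ independent suspects. The second uses a set of suspects, which can only shrink, to check a computation of exponential length. The upper bounds for synthesis come from a game on antichains, in which the antichain changes only a few times.

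Several ideas come from earlier work. We extend the suspect game of Bouyer, Brenguier, Markey and Ummels [BBMU15] to coalitions; Brenguier [Bre16] treats coalitions with visible actions. Storing a truth assignment in a set of suspects goes back to [BBMU15, Proposition 5.2], which proves PSPACE-hardness with many agents and succinct transitions. Checking a long computation against a short secret is familiar from Reif's games with private information [Rei84]. Antichains are a standard tool for subset constructions [DDHR06], and families of sets of objectives also drive the complexity of Stackelberg–Pareto synthesis [BRT21]. The closest results on synthesis are the PSPACE bounds for Nash equilibria in turn-based games [CFGR16] and in concurrent games with visible actions [COT18].

Sections 2 and 3 give the definitions. Sections 4 and 5 present and discuss the results for realizability and synthesis. The constructions and proofs are collected in Section 6.

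## 2. The Explicit and Circuit-Based Models

Both models are those of [RV26].

**Definition 2.1 (Explicit system).** An *explicit system* is a tuple $\mathbb G=\langle V,v_0,\Omega,A,G,\tau\rangle$ with: **(1)** a finite set $V$ of states and an initial state $v_0$; **(2)** agents $\Omega=\{0,\dots,k-1\}$; **(3)** finite action sets $A_i$ with $|A_i|\ge2$, whose product $D$ is the set of *decisions*; **(4)** goals $G_i\subseteq V$; **(5)** a transition function $\tau:V\times D\to V$, given as a table with $|V|\cdot|D|$ rows.

We write $N$ for the size of $\mathbb G$, so $2^k\le N$.

**Definition 2.2 (Circuit-based system).** In a *circuit-based system*, states and actions are assignments to nonempty sets of Boolean variables. The goals and the transition function are given by Boolean circuits.

**Observation 2.3.** A circuit-based system of size $n$ can be unfolded into an equivalent explicit system in time $2^{O(n)}$.

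## 3. Strategies, Equilibria and Decision Problems

**Definition 3.1 (Strategies).** With *visible actions*, a strategy for Agent $i$ is a function $\pi_i:D^*\to A_i$. With *hidden actions*, it is a function $\pi_i:V^+\to A_i$. A *profile* $\pi$ has one strategy for each agent. It determines an infinite sequence of states, its *primary trace*.

An agent *wins* on a trace $t$ if $t$ visits its goal. We write $W_t$ for the set of winners on $t$, and $W_\pi$ for the set of winners on the primary trace of $\pi$.

**Definition 3.2 (Equilibria).** A *coalition* is a nonempty set $C\subseteq\Omega$. It *profits* against $\pi$ if $C\cap W_\pi=\emptyset$ and some profile $\pi'$ that agrees with $\pi$ outside $C$ has $C\subseteq W_{\pi'}$. A profile is a *Nash equilibrium* if no singleton profits, and a *strong equilibrium* if no coalition profits. The *0-fixed* versions consider only coalitions that exclude Agent 0.

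Each of the following problems has four variants, according to the kind of equilibrium and the visibility of actions.

**Decision Problem (Realizability).** Given a system and $W\subseteq\Omega$, is there an equilibrium $\pi$ with $W_\pi=W$?

**Decision Problem (Synthesis).** Given a system, is there a strategy $\pi_0$ such that Agent 0 wins in every 0-fixed equilibrium that contains $\pi_0$?

### 3.1 Weak Games

A *weak game* is a two-player turn-based game whose positions are colored good or bad, such that the color is eventually constant on every play. The first player wins if it is eventually good.

Weak games are Büchi games, so finite ones can be solved in polynomial time. In parity games on countable graphs, and hence in weak games, every position is won by one of the players, and each player has a single positional strategy that wins from all of that player's winning positions [Zie98]. We also use a standard truncation argument, as in [CFGR16].

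**Lemma 3.3.** *Suppose the positions of a weak game have length at most $T$, moves and colors can be checked in time $\mathrm{poly}(T)$, and every play repeats a position within $T$ moves. Then the winner can be found in space $\mathrm{poly}(T)$.*

*Proof.* Every cycle has a single color. Stop each play at its first repetition and award it according to the color of the cycle. A positional winning strategy also wins the stopped game, because the opponent could repeat the cycle forever. The stopped game can be solved in alternating time $\mathrm{poly}(T)$, and hence in space $\mathrm{poly}(T)$ [CKS81]. ∎

## 4. The Complexity of Realizability

### 4.1 The Explicit Model

#### 4.1.1 Upper Bound

An equilibrium must deter every coalition that could have caused the observed history. Section 6.1 builds a weak game that tracks the family of these coalitions. For Nash equilibria the family is a set of agents. With visible actions it is determined by the agents seen to deviate. Only in the remaining variant can there be superpolynomially many families, and even then the family shrinks at most $2^k$ times along a play.

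**Theorem 4.1.** *Explicit realizability is in PSPACE. It is in PTIME if the equilibria are Nash, or actions are visible, or $k$ is fixed.*

#### 4.1.2 Lower Bound

Our reductions for hidden actions pass through an intermediate game.

**Definition 4.2 (Escape game).** An *escape game* has a finite set $U$ of positions, an initial position $u_0$, a target $\top\notin U$, and a finite set $S$ of *suspects*. Each position belongs to the *controller* or the *warden* and has a nonempty list of *options*. Controller positions have at most two options. An option is a list of *exits* $(u,S')$, where $S'\subseteq S$ and the destinations $u\in U\cup\{\top\}$ are distinct.

A strategy picks an option for each history of positions that ends in a position of its player. Fix strategies $\sigma$ for the controller and $\rho$ for the warden. A suspect $s$ is *present* at $u_0\dots u_t$ if, for each $j<t$, the option picked at $u_0\dots u_j$ has an exit $(u_{j+1},S')$ with $s\in S'$. It *escapes* if it is present at a history ending in $\top$. The warden *defeats* $\sigma$ if for some $\rho$ no suspect escapes. The controller *wins* if it has a strategy that the warden does not defeat.

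Histories do not record options, so the warden can make choices that the controller never sees. The next lemma represents each suspect by a coalition.

**Lemma 4.3 (Compression).** *Consider an escape game with $S\subseteq\{0,1\}^r$, $r\ge1$, at most four options per position and at most four exits per option. In time polynomial in $|U|+2^r$ one can build an explicit system with $3r+5$ two-action agents such that, for strong equilibria with hidden actions:*

1. *The synthesis instance is positive iff the controller wins.*
2. *If there are no controller positions and the goal of Agent 0 is made empty, then $W=\emptyset$ is realizable iff the warden can prevent all escapes.*

An escape game without a controller can already evaluate a quantified Boolean formula (Section 6.4).

**Theorem 4.4.** *Explicit realizability is PSPACE-complete for strong equilibria with hidden actions, even with two actions per agent. The other three variants are PTIME-complete.*

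### 4.2 The Circuit-Based Model

Unfolding gives the upper bounds. For the lower bounds, we apply the same reductions to succinct formulas (Section 6.8).

**Theorem 4.5.** *Circuit-based realizability is EXPSPACE-complete for strong equilibria with hidden actions. The other three variants are EXPTIME-complete.*

### 4.3 Discussion

Rajasekaran and Vardi ask whether the NP-hardness result of [BBMU15] for Nash equilibria with reachability goals survives when tables are written in full. Their PTIME bound assumes visible actions, whereas [BBMU15] uses hidden ones. Theorem 4.1 shows that it does not survive unless P = NP. For strong equilibria with hidden actions, by contrast, the full table does not make the problem easy.

## 5. The Complexity of Synthesis

### 5.1 The Explicit Model

#### 5.1.1 Upper Bound

One strategy of Agent 0 must rule out all bad equilibria. The same history can be a deviation from many of them, each with its own family of suspected coalitions. We therefore track a *set* of families. It suffices to keep the minimal ones, and then the downward closure of this set can only shrink (Section 6.2).

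**Theorem 5.1.** *Explicit synthesis can be decided:*

1. *in space $\mathrm{poly}(N)\cdot2^{O(2^k)}$, and hence in EXPSPACE;*
2. *in PSPACE, if the equilibria are Nash or actions are visible;*
3. *in NP if $k$ is fixed, and in PTIME if the action sets also have bounded size;*
4. *in NP, for Nash equilibria with visible actions.*

#### 5.1.2 Lower Bound

The central reduction evaluates a formula with exponentially many variables, one per round. The positions cannot store the round number, so the controller announces it in a side branch of each round. Before the first round, the warden secretly commits either to a clause that will be false or to two announcements that will be out of order.

**Lemma 5.2.** *Deciding whether the controller wins an escape game is EXPSPACE-hard, even with at most three options per position and three exits per option.*

Compression turns this into the lower bound for strong equilibria with hidden actions. The remaining variants have their own reductions.

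**Lemma 5.3.** *With two actions per agent, explicit synthesis is PSPACE-hard for Nash equilibria with hidden actions, and for strong equilibria with visible actions.*

**Lemma 5.4.** *With three agents and unbounded action sets, all four variants of explicit synthesis are NP-hard.*

Together with Theorem 5.1, these lemmas give the following.

**Theorem 5.5.** *Explicit synthesis is EXPSPACE-complete for strong equilibria with hidden actions, even with two actions per agent. It is NP-complete for Nash equilibria with visible actions, and PSPACE-complete in the other two variants.*

**Corollary 5.6.** *No algorithm decides explicit synthesis for strong equilibria with hidden actions in space $\mathrm{poly}(N)\cdot2^{2^{o(k)}}$.*

*Proof.* The space hierarchy theorem gives a language in EXPSPACE that is not decidable in space $O(2^n)$. Reducing it to synthesis yields $N=\mathrm{poly}(n)$ and $k=O(\log n)$. The supposed algorithm would decide it in space $2^{n^{o(1)}}$. ∎

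### 5.2 The Circuit-Based Model

Unfolding again gives the upper bounds, and Section 6.8 gives the lower bounds.

**Theorem 5.7.** *Circuit-based synthesis is 2EXPSPACE-complete for strong equilibria with hidden actions. It is NEXPTIME-complete for Nash equilibria with visible actions, and EXPSPACE-complete in the other two variants.*

### 5.3 Discussion

For strong equilibria with hidden actions, the number of agents is provably a source of complexity in both models. Fixing it lowers synthesis from EXPSPACE to NP for tables, and from 2EXPSPACE to NEXPTIME for circuits. Both drops are strict by the space hierarchy theorem.

Lemma 5.4 conflicts, unless P = NP, with the PTIME bound for a fixed number of agents stated in [COT18], when action sets are part of the input. As far as we can see, the game constructed there lets Agent 0's continuation depend on the decision that was deviated *from*. Agent 0 sees only the decision actually played, and our reduction exploits this. For bounded action sets, Theorem 5.1 confirms the PTIME bound.

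Finally, the antichain game also handles LTL goals, for which Nash rational synthesis is studied in [KPV16, KS24]. In the explicit model, the usual doubly exponential cost of LTL absorbs all the differences found above.

**Proposition 5.8.** *With LTL goals over state labels, all four variants of explicit synthesis are in 2EXPTIME. So is circuit-based synthesis, if the equilibria are Nash or actions are visible.*

## 6. Details, Constructions, and Proofs

### 6.1 The Suspect Game and the Realizability Upper Bound

Here we prove the result of Section 4.1.1.

We first let each state $v$ record the set $R(v)$ of agents whose goals have been visited. With visible actions, we also let it record the last decision, so that state histories correspond bijectively to decision sequences. The system grows only polynomially. In Sections 6.1 and 6.2 we may therefore assume that strategies read state histories, that $R$ never shrinks, and that $W_t$ is the eventual value of $R$ along $t$.

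Let $\mathcal C$ be the set of coalitions that may deviate in the problem at hand. In synthesis, none of them contains Agent 0. For a state $v$, a decision $d$ and a successor $v'$ of $v$, put
$$\Sigma(v,d,v')=\{C\in\mathcal C:\tau(v,d')=v'\text{ for some }d'\text{ that agrees with }d\text{ outside }C\}.$$

A *claim* is a pair $q=(F,w)$ with $F\subseteq\mathcal C$ and $w\in2^\Omega\cup\{*\}$. It *holds for* $Z\subseteq\Omega$ if $w\in\{Z,*\}$ and no member of $F$ is contained in $Z$. The initial claims are
$$q_W=(\{C\in\mathcal C:C\cap W=\emptyset\},\,W),$$
and claims are updated by
$$q[v,d,v']=\begin{cases}q&\text{if }v'=\tau(v,d),\\(F\cap\Sigma(v,d,v'),\,*)&\text{otherwise.}\end{cases}$$
Define a partial order by $(F,w)\le(F',w')$ iff $F\subseteq F'$ and $w\in\{w',*\}$. The definitions give three properties.

- **(M1)** $q[v,d,v']\le q$.
- **(M2)** If $p\le q$, then $p[v,d,v']\le q[v,d,v']$.
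- **(M3)** If $p\le q$ and $q$ holds for $Z$, then $p$ holds for $Z$.

Let $Q$ be the set of claims obtainable from initial claims by updates, and let $m=|Q|$. In every variant, $m\le2^k+2^{2^k}$. For Nash equilibria there are at most $2^k$ families $F$. With visible actions, $\Sigma(v,d,v')$ consists of the coalitions that contain every agent on which $d$ differs from the decision recorded in $v'$. Each $F$ then has the form $\{C\in\mathcal C:\Delta\subseteq C,\ C\cap W=\emptyset\}$. Hence
$$m\le2\cdot4^k\le2N^2\quad\text{if the equilibria are Nash or actions are visible.}\tag{1}$$

In the *suspect game* $\mathcal H$, at position $(v,q)$, Eve picks a decision $d$ and Adam then picks a successor $v'$ of $v$. Play continues from $(v',q[v,d,v'])$. A position is good, for Eve, if $q$ holds for $R(v)$. This is a weak game by (M1). In the variant $\mathcal H(\pi_0)$, positions carry the whole state history $h$, and Eve must pick $d$ with $d_0=\pi_0(h)$.

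**Lemma 6.1.** *Eve wins $\mathcal H$ from $(v_0,q_W)$ iff there is an equilibrium with winners $W$. The same holds for $\mathcal H(\pi_0)$ and 0-fixed equilibria containing $\pi_0$.*

*Proof.* Under a fixed strategy, Eve's earlier moves are determined by the state history. Her strategies therefore correspond to profiles $\pi$.

On the primary trace of $\pi$ the claim remains $q_W$, and Eve wins iff $W_\pi=W$. On any other trace $t$ the eventual claim is $(F,*)$, where $F$ consists of the coalitions that are disjoint from $W$ and lie in $\Sigma$ at every step. The prefixes of $t$ are distinct histories, so a coalition can choose its actions at them independently. Thus $F$ consists exactly of the coalitions disjoint from $W$ that can produce $t$ against $\pi$. Given $W_\pi=W$, Eve wins all these plays iff no coalition in $\mathcal C$ profits. ∎

*Proof of Theorem 4.1.* If (1) applies or $k$ is fixed, the reachable part of $\mathcal H$ has polynomial size. In general a claim takes $O(2^k)$ bits and changes at most $2^k+1$ times along a play. Lemma 3.3 therefore applies with $T=\mathrm{poly}(N)$. ∎

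### 6.2 The Antichain Game and the Synthesis Upper Bound

Here we prove the result of Section 5.1.1.

The *antichain game* $\mathcal A$ is played by Builder and Pathfinder. Builder's positions are pairs $(v,O)$, where $O\subseteq Q$ is an antichain of claims to be refuted. Play starts at $(v_0,\{q_W:0\notin W\})$.

Builder picks an action $a\in A_0$ and a function $f$ that assigns a successor $f(q,d)$ of $v$ to each $q\in O$ and each $d$ with $d_0=a$. Pathfinder then picks any successor $v'$ of $v$. Play continues from $(v',O')$, where $O'$ is the set of minimal elements of
$$\{q[v,d,v']:q\in O,\ d_0=a,\ f(q,d)=v'\}.$$
A position is good, for Builder, if no claim in $O$ holds for $R(v)$.

**Lemma 6.2.** *Along a play of $\mathcal A$, the antichain changes at most $m$ times. In particular, $\mathcal A$ is a weak game.*

*Proof.* By (M1), the downward closure of $O'$ in $Q$ is contained in that of $O$. An antichain is the set of maximal elements of its downward closure. So every change strictly shrinks the closure. ∎

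**Lemma 6.3.** *Builder wins $\mathcal A$ iff the synthesis instance is positive.*

*Proof.* (→) A winning strategy of Builder assigns to each state history $h$ an antichain $O_h$ and a move $(a_h,f_h)$. Put $\pi_0(h)=a_h$, and fix $W$ with $0\notin W$.

In $\mathcal H(\pi_0)$, Adam maintains a claim $p\in O_h$ with $p\le q$, where $q$ is the current claim. Initially $p=q=q_W$. When Eve picks $d$, he picks $v'=f_h(p,d)$. By (M2), $O_{hv'}$ contains some $p'\le p[v,d,v']\le q[v,d,v']$, and he continues with $p'$.

Eventually all of Builder's positions along this trace are good. From then on $p$ does not hold for $R(v)$, and by (M3) neither does $q$. So Adam wins. By Lemma 6.1, no 0-fixed equilibrium containing $\pi_0$ has winners $W$.

(←) Let $\pi_0$ be a solution. By Lemma 6.1 and determinacy, Adam wins $\mathcal H(\pi_0)$ from $(v_0,q_W)$ whenever $0\notin W$. Let $\alpha(h,q,d)$ be a positional strategy that wins from all his winning positions. After history $h$, Builder plays $a=\pi_0(h)$ and $f(q,d)=\alpha(h,q,d)$. By induction, Adam wins from $(h,q)$ for every $q\in O_h$.

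Consider a resulting play and a history $h$ from which $O$ and $R$ are constant. Fix $q\in O$. At every later step, from a history $h'$ ending in $v$ to $h'v'$, there are $p\in O$ and $d$ with
$$d_0=\pi_0(h'),\qquad\alpha(h',p,d)=v',\qquad q=p[v,d,v'].$$
By (M1), $q\le p$. Since $O$ is an antichain, $p=q$. These decisions thus form a play from $(h,q)$ that follows $\alpha$ and has constant claim $q$. Adam wins it, so $q$ does not hold for $R$. As $q$ was arbitrary, Builder wins. ∎

*Proof of Theorem 5.1.* Positions and moves of $\mathcal A$ have length $\mathrm{poly}(N,m)$. By Lemma 6.2, every play repeats a position within $O(|V|m)$ moves. Lemma 3.3 gives space $\mathrm{poly}(N,m)$, which proves parts 1 and 2.

For part 3, fix $k$. Then $m$ is bounded, so Builder has $O(|V|)$ positions. We guess a positional strategy and check that it allows no reachable bad cycle. If the action sets are also bounded, each state has boundedly many successors and Builder has boundedly many moves. The whole game then has polynomial size.

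For part 4, take Nash equilibria and visible actions. The only claims are the $q_W$, the claims $p_i=(\{\{i\}\},*)$ for $i\ne0$, and $(\emptyset,*)$. The last always holds, so it never occurs in the strategy built in (←). Note that $p_i\le q_W$ iff $i\notin W$.

We now choose $\alpha$ more carefully. For $h$ ending in $v$, let $B(h,d)$ be the set of agents $i$ for which some $v'\ne\tau(v,d)$ has $\Sigma(v,d,v')=\{\{i\}\}$ and Adam wins from $(hv',p_i)$. At $(h,q_W,d)$, let Adam move to such a $v'$ if there is an $i\in B(h,d)\setminus W$, and to $\tau(v,d)$ otherwise. In the first case he reaches a winning position, after which he follows the old $\alpha$. In the second case every other move loses, so the old $\alpha$ made the same move if the position was winning. The modified strategy therefore still wins.

By induction, the claims $q_W$ in $O_h$ are now either none, or exactly those with $B\subseteq W\subseteq\Omega\setminus\{0\}$ for some set $B$. To see this, note that each successor $v'$ equals $\tau(v,d)$ for exactly one $d$. If $d_0\ne a$, no $q_W$ reaches it. Otherwise $B$ grows by $B(h,d)$ and, when minimal elements are taken, by every $i$ such that $p_i$ reaches $v'$.

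At most $2^k(2^k+1)$ antichains consist of such a set together with some of the $p_i$. Builder wins while keeping the play among them, and so has a positional strategy that does so. This strategy has polynomial size, and we guess and check it as before. ∎

*Proof of Proposition 5.8.* Let Eve win if the eventual claim holds for $W_t$, and let Builder win if no claim of the eventual antichain does. The proofs of Lemmas 6.1 and 6.3 carry over with $W_t$ in place of $R$, provided Adam has a positional strategy. For each $q$, fix a deterministic parity automaton for the traces $t$ such that $q$ holds for $W_t$. Give $(h,q)$ the priority that this automaton reaches on $h$. Claims stabilize, so this makes $\mathcal H(\pi_0)$ a parity game, as required.

Let $\lambda$ be the total length of the goals. A Büchi automaton with $2^{O(\lambda)}$ states recognizes Builder's winning plays. It guesses $W_t$, verifies the guess by the LTL translation of [VW94], and checks that eventually no current claim holds for it. Determinization [Pit07] gives a parity game with $2^{\mathrm{poly}(N,m)}\cdot2^{2^{O(\lambda)}}$ positions and $2^{O(\lambda)}$ priorities. It can be solved in time $2^{\mathrm{poly}(N,m)\cdot2^{O(\lambda)}}$. In each stated case, $N$ and $m$ are at most exponential in the input. ∎

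### 6.3 Representing Suspects by Coalitions

*Proof of Lemma 4.3.* All agents have actions $\{0,1\}$. They are Agent 0, two *warden agents*, $r+2$ *pilots*, and $2r$ *digit agents* $(j,b)$ with $1\le j\le r$ and $b\in\{0,1\}$. For $s\in\{0,1\}^r$, let $K_s$ consist of all pilots and the digit agents $(j,s_j)$.

The states are the positions in $U$, a sink $\bot$, and sinks $\top_s$ for $s\in S$. The initial state is $u_0$. The sink $\top_s$ belongs to the goals of exactly the agents in $K_s\cup\{0\}$. No other state belongs to a goal.

At $u\in U$, an option is selected by Agent 0 or by the warden agents, according to the owner of $u$. The pilots name a string $s$ and an exit of that option. If the exit is $(u',S')$ with $s\in S'$, and all digit agents of $K_s$ play 1, the next state is $u'$, or $\top_s$ when $u'=\top$. In every other case it is $\bot$. The full table has $(|U|+|S|+1)\cdot2^{3r+5}$ rows.

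On histories in $U^+$, a strategy $\pi_0$ is a controller strategy $\sigma$, and the strategies of the warden agents form a warden strategy $\rho$. We show that the warden defeats $\sigma$ iff Agent 0 loses in some 0-fixed strong equilibrium containing $\pi_0$.

(→) Let the warden agents play a $\rho$ under which no suspect escapes, and let all pilots and digit agents always play 0. The play goes to $\bot$. A profiting coalition $C$ must reach some $\top_s$, so $C\subseteq K_s$. Every $K_{s'}$ with $s'\ne s$ has a digit agent outside $K_s$, and that agent plays 0. The pilots must therefore name $s$ at every step. Then $s$ escapes, a contradiction.

(←) If Agent 0 loses, every agent loses. Suppose some $s$ escapes under $\sigma$ and the equilibrium's $\rho$. Then $K_s$ can follow the escape path: its digit agents play 1, and the pilots name $s$ and the required exits. The other digit agents cannot interfere. So $K_s$ profits, a contradiction.

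This proves part 1. For part 2, an agent with an empty goal belongs to no profiting coalition, so the same two arguments apply. ∎

### 6.4 Secrets and the Realizability Lower Bound

Here we complete Section 4.1.2. A *QBF* is a closed formula whose quantifiers alternate, starting with $\exists$, and whose matrix is in 3-CNF. We write literals as $y=b$.

In the escape games below, *next* denotes the following position in the description. Positions belong to the warden unless stated otherwise. To *move* to $u$ is to take an option whose only exit is $(u,S)$. A *dead end* has one option, with no exits. Each *secret variable* $y$ has two suspects, $\langle y,0\rangle$ and $\langle y,1\rangle$. We use two gadgets, each a single warden position.

- **Guess**$(y)$ has one option for each bit $b$, with the single exit $(\textit{next},S\setminus\{\langle y,1-b\rangle\})$.
- **Check**$(\kappa)$, for a clause $\kappa$, has one option for each literal $y=b$ of $\kappa$, with exits $(\textit{next},S)$ and $(\top,\{\langle y,1-b\rangle\})$.

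If both suspects of $y$ are present before Guess$(y)$, exactly one is present afterwards. It gives the *value* of $y$, which the history does not reveal. If the variables of $\kappa$ have values, the warden can pass Check$(\kappa)$ without an escape iff these values satisfy $\kappa$. If none of their suspects is present, he always can.

*Proof of Theorem 4.4.* Given a QBF, make all its variables secret and process them in order. For an existential variable $y$, use Guess$(y)$. For a universal variable $y$, use a position with one option and two exits $(u_{y,b},S\setminus\{\langle y,1-b\rangle\})$, for $b\in\{0,1\}$. Both positions $u_{y,b}$ move on to the next variable. Finish with a Check for each clause and a dead end.

The histories branch over all universal values, and the warden picks each existential value knowing the earlier ones. He can therefore prevent all escapes iff the formula is true. Lemma 4.3(2), with $r=\lceil\log_2|S|\rceil$, gives PSPACE-hardness.

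For the other variants, [RV26, Lemma 4.2] proves PTIME-hardness for Nash equilibria with visible actions, using two agents, $G_1=\emptyset$ and $W=\emptyset$. In such a system Agent 1 belongs to no profiting coalition, so strong and Nash equilibria coincide. An equilibrium with no winners exists iff Agent 1 can keep every play out of $G_0$. This is a safety game, where positional strategies suffice, so the visibility of actions is irrelevant. Theorem 4.1 supplies the upper bounds. ∎

### 6.5 The Exponential-Space Reduction

Here we prove the central lemma of Section 5.1.2.

**The source problem.** A formula is *succinct* if it is given by its numbers of variables and clauses, in binary, and a circuit that maps $j$ to the $j$-th clause. We use the standard uniformity of the Cook–Levin construction, as in [PY86]. For a machine running for $T$ steps on a word $w$, the tableau formula has $\mathrm{poly}(T)$ clauses, and the $j$-th is computable in time $\mathrm{poly}(|w|+\log T)$. For an alternating machine, one obtains a QBF by quantifying its choices in order and then the remaining variables existentially, with dummy variables to keep the quantifiers alternating.

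Alternating exponential time equals EXPSPACE, and alternating doubly exponential time equals 2EXPSPACE [CKS81]. In particular, succinct 3SAT is NEXPTIME-hard and succinct QBF is EXPSPACE-hard.

A *projected QBF* is given by a number $\ell\ge1$ and a 3-CNF $\psi$ whose first variables form three blocks $L_1,L_2,L_3$ of length $\ell+1$. It denotes a QBF $\Phi$ with variables $z_0,\dots,z_{2^\ell-1}$, where $z_x$ is existential for even $x$. A block with value $(x,b)$ denotes the literal $z_x=b$. The clauses of $\Phi$ are the disjunctions $L_1\vee L_2\vee L_3$ obtained from the satisfying assignments of $\psi$. We only use instances in which $\Phi$ contains, for every $x$, the tautology
$$(z_x=0)\vee(z_x=1)\vee(z_x=1).\tag{2}$$

**Lemma 6.4.** *Truth of projected QBFs is EXPSPACE-hard. It is 2EXPSPACE-hard when $\psi$ is succinct and $\ell$ is in binary.*

*Proof.* Take the tableau QBF of an alternating machine running for $T$ steps on $w$. Pad it to $2^\ell$ variables, with $\ell=O(\log T)$, and add the clauses (2). Given $j$ and three literals, a deterministic machine can check in time $\mathrm{poly}(|w|+\ell)$ that they form the $j$-th clause. Let $\psi$ be the tableau formula of this second machine, with the literals and $j$ left as variables.

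Then $\psi$ has size $\mathrm{poly}(|w|+\ell)$, and each of its clauses is computable in time $\mathrm{poly}(|w|+\log\ell)$. For exponential $T$ we can write $\psi$ out in polynomial time. For doubly exponential $T$ we can describe it succinctly in polynomial time. ∎

*Proof of Lemma 5.2.* Let $(\ell,\psi)$ denote $\Phi$. Let $\chi$ be a 3-CNF on fresh variables, including two $\ell$-bit blocks $X$ and $Y$, such that values of $X$ and $Y$ extend to a satisfying assignment iff $Y\le X$. The tableau formula of a comparison will do. All variables of $\psi$ and $\chi$ are secret. For a formula or block $E$, write $[E]$ for the set of suspects of its variables.

**The opening.** The first position has two options, with single exits $(\textit{next},[\psi])$ and $(\textit{next},[\chi])$. We say that the warden *selects* $\psi$ or $\chi$. It is followed by a Guess for every variable and a Check for every clause of $\psi\wedge\chi$. The opening is passed without an escape exactly when the warden gives the selected formula a satisfying assignment and picks true literals at its Checks.

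**The rounds.** Rounds $t=0,1,\dots$ follow, and the positions store only the parity of $t$. First the controller either *finishes* or continues. Finishing moves to a position whose only option has the single exit $(\top,[X]\cup[Y])$.

Otherwise a bit $b_t$ is chosen, by the controller if $t$ is even and by the warden if $t$ is odd. The choice is made by moving to a *hub* that records the bit. The hub has three options. Here *next* is the start of the next round and *side* is the start of a side branch.

| Option | Exits |
|---|---|
| wait | $(\textit{next},S)$, $(\textit{side},[\psi])$ |
| drop $X$ | $(\textit{next},S\setminus[X])$, $(\textit{side},[\psi]\cup[X])$ |
| drop $Y$ | $(\textit{next},S\setminus[Y])$, $(\textit{side},[\psi]\cup[Y])$, $(\top,[X])$ |

**The side branch.** For $j=1,\dots,\ell+1$ it has the following steps. Its positions store only $b_t$, $j$, the current bit $a_j$ and the current step.

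1. If $j\le\ell$, the controller chooses a bit $a_j$ by moving to a position that records it. If $j=\ell+1$, then $a_j=b_t$.
2. For each $i=1,2,3$ there is a position with two options. One moves on. The other *drops* $L_i$ and has exits $(\textit{next},S\setminus[L_i])$ and $(\top,\{\langle L_{i,j},a_j\rangle\})$.
3. If $j\le\ell$, there is a position whose only option has exits $(\textit{next},S)$ and $(\top,\{\langle X_j,1-a_j\rangle,\langle Y_j,1-a_j\rangle\})$.

The last position has one option, with the single exit $(\top,[L_1]\cup[L_2]\cup[L_3])$. The whole game has $O(|\psi|+|\chi|)$ positions and suspects.

**Names.** Fix a controller strategy $\sigma$. Inside a side branch, the warden's options do not affect the history, except by allowing escapes. So $\sigma$ assigns to each history ending in a hub a single number $a_1\dots a_\ell$, which we call the *name* $\nu_t$ of that round.

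A block *enters* a side branch if the suspects giving its value are present at the start of the branch. Otherwise none of its suspects is present there. We claim:

> (∗) The warden can prevent all escapes in the side branch of round $t$ iff every entering block among $X,Y$ has value $\nu_t$, and every entering block $L_i$ has a value different from $(\nu_t,b_t)$.

Indeed, a suspect of $X$ or $Y$ escapes in step 3 exactly when its bit differs from the name. An entering block $L_i$ must be dropped before the last position. Dropping it for the first time at index $j$ is safe exactly when $L_{i,j}\ne a_j$. The three blocks are handled independently, which proves (∗).

**Runs.** Outside the side branches, the only choices of the warden that appear in the history are his bits $b_t$. Each way of choosing these bits determines a finite or infinite *run* $(\nu_0,b_0),(\nu_1,b_1),\dots$ of $\sigma$. Call a run *faulty* if

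- **(a)** some clause of $\Phi$ contains none of the literals $z_{\nu_t}=b_t$, or
- **(b)** $\nu_{t'}\le\nu_t$ for some $t<t'$.

Every infinite run satisfies (b). We show that the warden defeats $\sigma$ iff $\sigma$ has a faulty run.

Suppose there is a faulty run, and let the warden play its bits. In case (a) he selects $\psi$, guesses a satisfying assignment that yields the clause, and always waits. The side branches are safe by (∗), and no suspect of $X$ or $Y$ is present at the finish.

In case (b) he selects $\chi$ and guesses a satisfying assignment with $X=\nu_t$ and $Y=\nu_{t'}$. He drops $X$ in round $t$, drops $Y$ in round $t'$, and otherwise waits. These two side branches are safe by (∗), and no suspect enters the others. No suspect of $X$ is present in round $t'$, and both blocks are gone at the finish.

Conversely, suppose $\rho$ prevents all escapes, and consider its run. We may assume that the run is finite. If $\rho$ selects $\psi$, then $L_1\vee L_2\vee L_3$ is a clause of $\Phi$. These blocks enter every side branch, so (∗) gives (a).

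If $\rho$ selects $\chi$, then $Y\le X$, and both blocks must be dropped before the finish. Let $t$ and $t'$ be the first rounds in which $X$ and $Y$, respectively, are dropped. Then $t<t'$, since otherwise the suspects of $X$ escape at the hub of round $t'$. By (∗), $X=\nu_t$ and $Y=\nu_{t'}$. This gives (b).

**Correctness.** If $\Phi$ is true, the controller plays exactly $2^\ell$ rounds, gives round $t$ the name $t$, and picks its bits by a winning strategy for $\Phi$. No run is faulty.

Conversely, suppose $\sigma$ has no faulty run. On each run the names strictly increase, and by (2) every number below $2^\ell$ occurs as a name. So there are exactly $2^\ell$ rounds and $\nu_t=t$. Since (a) fails, the assignment $z_t=b_t$ satisfies every clause. The odd-indexed bits are arbitrary, and each even-indexed bit depends only on earlier bits. Thus $\Phi$ is true. ∎

### 6.6 The Polynomial-Space Reductions for Synthesis

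*Proof of Lemma 5.3.* Take a QBF whose clauses are indexed by $c\in\{0,1\}^\ell$, with $\ell\ge1$, repeating clauses if necessary. Both reductions use the same *evaluation line*. For each variable $z$ in order, a value $b$ is chosen, and the line then passes through the positions $(z,b,c)$ for all $c$. Such a position is *marked* if clause $c$ contains the literal $z=b$. Both systems have $O(\ell)$ agents with actions $\{0,1\}$, so their full tables have polynomial size.

**Nash equilibria, hidden actions.** Build an escape game that starts with Guess$(y_1),\dots,$ Guess$(y_\ell)$, continues along the evaluation line, and stops at a dead end. The controller chooses existential values and the warden universal ones. A marked position $(z,b,c)$ is Check$\big(\bigvee_j(y_j=1-c_j)\big)$. Unmarked positions move on.

The warden can prevent all escapes along a play iff the assignment falsifies the clause with index $y_1\dots y_\ell$. This index does not appear in the history, so he can choose it to suit $\sigma$ and his universal values. Hence the controller wins iff the formula is true.

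Now make each of the $2\ell$ suspects an agent. Options are selected by Agent 0 and by $\ell$ warden agents with empty goals. If a suspect allowed through an exit to $\top$ plays 1, the next state is the sink $\top$. Otherwise, if a suspect allowed through the option's other exit plays 1, that exit is taken; there is at most one such exit. Otherwise the next state is a sink $\bot$. Agent 0 and all suspects have the goal $\{\top\}$.

If $\rho$ prevents all escapes against $\sigma$, letting all suspects play 0 gives a 0-fixed Nash equilibrium in which Agent 0 loses. Conversely, if Agent 0 loses under a profile, then all suspects lose. A suspect that can escape then profits by always playing 1, since the play follows its escape path until it reaches $\top$, possibly early. So the synthesis instance is positive iff the controller wins.

**Strong equilibria, visible actions.** Here deviators could use their actions to tell Agent 0 which clause to satisfy, and the construction must prevent this.

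The agents are Agent 0, a *gatekeeper* $g$, $2\ell$ digit agents $(j,b)$, and $\ell$ warden agents with empty goals. Let $K_c=\{g\}\cup\{(j,c_j):j\le\ell\}$. The line begins with an extra state *start*, and its last state is followed by a sink *end*. Agent 0 chooses existential values and the first warden agent chooses universal ones. At every state of the line, the following rules apply.

- If $g$ plays 0, the play leaves the line. It goes from *start* to a state *stop*, from a marked $(z,b,c)$ to a state $\textit{test}_c$, and from any other state to *end*.
- If $g$ plays 1 and some digit agent plays 1, the play goes to the sink $\textit{noise}_i$, where $i$ is the least such agent.
- Otherwise the play advances along the line.

At *stop*, the warden agents name a clause $c$ and the play goes to the sink $\textit{stop}_c$. From $\textit{test}_c$ it goes to the sink $\top$ if all digit agents of $K_c$ play 1, and to *end* otherwise. Every play reaches a sink, and only sinks belong to goals.

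| Sink | Winners |
|---|---|
| $\textit{stop}_c$ | the digit agents outside $K_c$ |
| $\top$ | Agent 0, $g$ and all digit agents |
| $\textit{noise}_i$ | Agent 0, $g$ and all digit agents except $i$ |
| *end* | Agent 0 |

Suppose the formula is true, and let Agent 0 follow a winning strategy for it. Agent 0 loses only at a sink $\textit{stop}_c$, where all of $K_c$ lose too. Against such a profile, let $g$ play 1 and the digit agents of $K_c$ play 0 until a marked state for $c$ is reached. There $g$ leaves, and the digit agents of $K_c$ play 1 at $\textit{test}_c$. The play reaches $\top$, unless it first reaches $\textit{noise}_i$ with $i\notin K_c$. Either way $K_c$ profits.

Suppose the formula is false, and fix $\pi_0$. Consider the decision sequences in which $g$ plays 1 and all digit and warden agents play 0, apart from the choices of universal values. On these, $\pi_0$ induces an existential strategy. So some sequence of universal values leads to an assignment that falsifies a clause $c$. Let the warden agents play accordingly on the line and name $c$ at *stop*. Let $g$ and the digit agents always play 0. The outcome is $\textit{stop}_c$.

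A profiting coalition $C$ that excludes Agent 0 is contained in $K_c$. It must contain $g$, who must play 1 at *start*. It cannot profit at $\textit{noise}_i$, since $i$ would be a losing member of $C$. So, until $g$ leaves, the decisions are exactly those just considered. Thus $\textit{test}_{c'}$ is reachable only for $c'\ne c$. Some digit agent of $K_{c'}$ then lies outside $C$ and plays 0, so $\top$ is unreachable. The profile is a 0-fixed strong equilibrium in which Agent 0 loses. ∎

### 6.7 The Three-Agent Reduction

*Proof of Lemma 5.4.* We reduce from 3SAT in which each clause is entirely positive or entirely negative. To obtain this form, replace each $\neg z$ by a new variable $z'$ and add the clauses $z\vee z'$ and $\neg z\vee\neg z'$.

In the first step, Agent 1 picks a row and Agent 2 picks a column. The next state is the resulting cell. The rows are the positive literal occurrences, the negative clauses, and an extra row $r^*$. The columns are the negative literal occurrences, the positive clauses, and an extra column $c^*$. There are three kinds of cells.

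- A cell that pairs an occurrence with its own clause is a *switch*. There Agent 0 chooses between a sink with winners $\{0,1\}$ and a sink with winners $\{0,2\}$.
- A cell is *bad* if it pairs complementary occurrences, or $r^*$ with a positive clause, or a negative clause with $c^*$. It is a sink with no winners.
- Every other cell is a sink with winners $\{0\}$. Rows and columns of such cells may be added freely.

Fix $\pi_0$. Each cell is then reached by a unique history, whether actions are visible or hidden. Say that a switch *covers* its column if $\pi_0$ lets Agent 1 win there, and covers its row otherwise. Agents 1 and 2 never win together, so 0-fixed strong and Nash equilibria coincide. A bad cell is an equilibrium outcome iff neither its row nor its column is covered.

Neither $r^*$ nor $c^*$ can be covered. Each occurrence has exactly one switch, which covers either the occurrence or its clause. So $\pi_0$ is a solution iff the uncovered occurrences meet every clause and include no complementary pair. Such a $\pi_0$ exists iff the formula is satisfiable. ∎

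### 6.8 The Circuit-Based Bounds

*Proof of Theorems 4.5 and 5.7.* The upper bounds follow from Observation 2.3 and Theorems 4.1 and 5.1.

The EXPTIME lower bound of [RV26, Lemma 4.5] uses two agents, $G_1=\emptyset$ and $W=\emptyset$. It applies to all variants of realizability by the argument in Section 6.4.

For the other lower bounds, consider the reductions of Sections 6.4–6.7, composed with Lemma 4.3 where it is used. On a formula of size $n$ (the formula $\psi$, in Section 6.5), each produces $O(\log n)$ agents. Each state, action and suspect is a tuple of boundedly many indices of $O(\log n)$ bits. Each set of suspects on an exit is a Boolean combination of boundedly many index ranges. A transition or goal test thus needs only arithmetic on indices and boundedly many clause lookups. This includes the clauses of $\chi$, which are computable from their indices.

When the formula is succinct, the transition function and goals therefore have circuits that can be built in polynomial time, and the number of agents is polynomial. Unused state codes are unreachable. In Section 6.7, unused action codes become rows and columns in which only Agent 0 wins. The correctness proofs are unchanged. Succinct 3SAT gives NEXPTIME-hardness, succinct QBF gives the three EXPSPACE bounds, and Lemma 6.4 gives 2EXPSPACE-hardness. ∎

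## 7. Conclusion and Future Work

An explicit transition table limits a system to logarithmically many agents, but these agents can still make equilibrium analysis provably intractable. Coalitions, hidden actions and synthesis together give EXPSPACE-completeness with reachability goals, and any two of them give PSPACE-completeness. Circuits add one further exponential in every case.

Several questions remain. Our NP lower bound uses large action sets, and we do not know whether explicit Nash synthesis with visible actions stays NP-hard with two actions per agent. We have not treated randomized strategies or the verification problem of [RV26]. It would also be interesting to know whether further levels of strategic commitment, such as a hierarchy of leaders, each add another exponential in the number of agents.
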